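# The Price of Curvature in Dynamically Private Learning: Tight Bounds for Dual Variable Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual variable perturbation makes distributed learning private by having each node broadcast the exact minimizer of a randomly perturbed objective. Its known sample bound contains a term proportional to the curvature $c_1$ of the loss and the squared norm $R^2$ of the reference classifier. We prove that no noise distribution, convex regularizer or penalty schedule removes this term. With $B$ records per node and $T$ iterations at privacy level $\alpha$, the best worst-case excess risk of such methods with bounded iterates is $\Theta(c_1R^2/(\alpha BT^2))$, provided the dimension, $c_1R$ and $B$ are large enough. The lower bound holds on every network and under approximate privacy. For a single update, we also prove it for logistic regression in the plane. Primal variable perturbation avoids the term altogether. On a family of separable problems it learns in $O(\log\log B)$ iterations, while dual perturbation needs $\Omega(B^{1/5})$.

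## I. Introduction

Nodes that train a classifier over a network must exchange iterates, and every iterate carries information about local records. Zhang and Zhu [1] ask that each iteration be differentially private, and they give two ways to achieve this within the alternating direction method of multipliers (ADMM). *Dual variable perturbation* (DVP) adds noise to the local objective and broadcasts the exact minimizer. *Primal variable perturbation* (PVP) minimizes first and adds noise afterwards.

Suppose that each node has $B$ records in $\mathbb R^d$, the loss has second derivative at most $c_1$, and the reference classifier has norm $R$. Up to logarithms and an unquantified optimization error, [1, Thm. 4] shows that DVP reaches excess loss $\gamma$ once

$$
B\gtrsim \frac{Rd}{\gamma\alpha}+\frac{c_1R^2}{\gamma\alpha}+\frac{R^2}{\gamma^2}. \tag{1}
$$

Their bound for PVP contains a term of order $R^3d/(\gamma^2\alpha)$. They therefore recommend DVP for difficult problems, where $R$ is large.

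The middle term of (1) comes from a Jacobian in the privacy proof, and it is absent from the minimax rate [4]. One might hope to remove it with better noise, a secret random regularizer, or help from neighboring nodes. We determine how far such changes can go. Our contributions are as follows.

(i) For logistic regression, a single private dual update needs $B=\Omega(R^2/(\gamma\alpha))$, whatever random convex perturbation it uses.

(ii) We prove a converse to the Jacobian argument. For the smoothed hinge loss, privacy alone implies that $\Omega(c_1/\alpha)$ records are needed to push the minimizer across a fixed slab of unit width.

(iii) We deduce that $T$ iterations can divide the middle term of (1) by at most $O(T^2)$. An accelerated form of DVP attains this factor.

(iv) PVP with a rapidly increasing penalty has no curvature term. Hence the ranking in [1] is reversed, in the worst case, when both methods are tuned and $c_1R$ is large.

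### A. Related Work

DVP and PVP are iterative forms of objective and output perturbation [2]. Objective perturbation has been extended to constraints and Gaussian noise [3], shown to be optimal for sufficiently smooth losses [5], and given sharper privacy accounting [6]. Increasing ADMM penalties were studied in [7]. These analyses give *sufficient* conditions for privacy, in which the strong convexity is large relative to $c_1$.

The closest negative result is due to Bassily, Smith and Thakurta [4, App. A]. They show that the standard one-step algorithm is suboptimal when applied to a quadratically smoothed hinge loss. To our knowledge, no earlier bound on the curvature cost covers arbitrary perturbations or adaptive iterations.

Our hard dataset adapts Nesterov's chain [8] and the random rotations with flat regions of Woodworth and Srebro [9]. Related oracle bounds for linear separability appear in [10]. Oracle bounds do not apply to our setting directly, since a single *nonprivate* dual update can solve the whole problem. The new step is to derive the obstruction from privacy.

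The upper bounds use known methods. The first combines the accelerated proximal point method [11] with the noise analysis of [12]. The second is the localization method of Feldman, Koren and Talwar [13] (see [14] for pure privacy), run with a faster schedule.

### B. Organization of the Paper

Section II defines the model. Section III states the lower bounds, and Section IV gives the two algorithms. Section V presents a separating example, and Section VI concludes. All proofs are in the appendices.

## II. Problem Statement

### A. Distributed Risk Minimization

There are $P$ nodes, and node $p$ holds a dataset $D_p$ of $B$ labelled points $(x,y)\in\mathbb R^d\times\{-1,1\}$. Only the product $z=yx$ matters, so we call $z$ a record. The record $z=0$ is *null*.

**Assumption 1.** The loss $\mathcal L$ is convex and twice continuously differentiable, with $|\mathcal L'|\le1$ and $\mathcal L''\le c_1$.

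**Assumption 2.** Records range over the ball $\|z\|\le1$.

Unlike [1], we do not require the loss to be strictly convex, since the regularizer already makes minimizers unique. Two losses will be used. The *logistic loss* is $\ln(1+e^{-s})$. The *smoothed hinge loss* $\mathcal L_\theta$ vanishes for large $s$ and satisfies

$$
\mathcal L_\theta''(s)=c_1\,(1-c_1|s-\theta|)_+ .
$$

It equals $(\theta-s)_+$ whenever $|s-\theta|\ge1/c_1$.

Write $F_D(f)=\sum_{z\in D}\mathcal L(z^\top f)$. The excess empirical risk is

$$
\mathcal E_D(f)=\frac1B\Big(F_D(f)-\min_{\|f^0\|\le R}F_D(f^0)\Big).
$$

For a distribution $\mathbb P$ of records, the excess expected loss $\mathcal E_{\mathbb P}(f)$ is defined in the same way, with $\mathbb E\,\mathcal L(z^\top f)$ in place of $F_D(f)/B$.

### B. Privacy and Dual Schemes

In each of $T$ iterations, every node broadcasts one vector. The *history* consists of a public random seed and all broadcasts of earlier iterations. We let every node see the whole history, so our lower bounds apply to every communication graph. Throughout, $0<\alpha\le1$.

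**Definition 1** (Dynamic privacy, after [1]). An algorithm is *dynamically $(\alpha,\delta)$-private* if, for every node $p$, iteration $t$, history $H$, Borel set $S$, and datasets $D,D'$ differing in one record, the broadcast $f_p(t)$ satisfies

$$
\Pr[f_p(t)\in S\mid D,H]\le e^\alpha\Pr[f_p(t)\in S\mid D',H]+\delta .
$$

We omit $\delta$ when it is zero. The history is held fixed, as it is in the privacy proofs of [1].

**Definition 2** (Dual scheme). A *dual update* is a map

$$
\hat f(D)=\arg\min_f\ F_D(f)+G(f),
$$

where $G:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is a random closed, proper, strongly convex function drawn independently of $D$. Its modulus of convexity may be random and arbitrarily small.

In a *dual scheme*, every broadcast is a dual update. Each uses a fresh secret draw of $G$, whose law may depend arbitrarily on the node and the history. The output $f^{\rm out}$ is any function of the final history. The scheme has *radius* $\bar R$ if every $G$ is infinite outside the ball $\|f\|\le\bar R$. All maps are assumed measurable.

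The DVP algorithm of [1] is a dual scheme: $G$ collects the regularizer, the perturbed dual variable and the consensus penalty. Its privacy calculation survives the addition of a ball constraint (Appendix D). The constrained and unconstrained runs agree until an unconstrained iterate leaves the ball.

Below, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## III. Limits of Dual Variable Perturbation

### A. A Single Update

The classifier analyzed in [1, Thm. 4] is obtained by freezing the noise, so it is a single dual update. If such an update is private, the middle term of (1) is necessary, even for the loss used in the experiments of [1].

**Theorem 1.** *Take the logistic loss, $d=2$, $R\ge C$ and $0<\gamma\le c$. Let $\hat f$ be an $\alpha$-private dual update. Suppose that for every $\mathbb P$, given $B$ independent records from $\mathbb P$, we have $\mathcal E_{\mathbb P}(\hat f)\le\gamma$ with probability at least $9/10$. Then $B\ge cR^2/(\gamma\alpha)$.*

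**Proof:** See Appendix A.

### B. Privacy Limits the Movement of the Minimizer

The Jacobian argument gives privacy when $G$ is strongly convex with modulus of order $c_1/\alpha$. A private $G$ need not have this property, because its randomness is secret. The next theorem shows that the law of the minimizer nevertheless moves as slowly as if it did.

**Theorem 2.** *Take the loss $\mathcal L_1$ with $J=\lfloor c_1/4\rfloor\ge1$. Let $\hat f$ be an $(\alpha,\delta)$-private dual update and $u$ a unit vector. Let $D^{(N)}$ be obtained from $D$ by replacing $N$ null records with $u/8$. Then*

$$
\Pr[u^\top\hat f(D^{(N)})>2]\le\Pr[u^\top\hat f(D)>1]+e^{N\alpha}(4/5)^J+N\delta .
$$

**Proof:** See Appendix B.

The idea is that one record can trap a passing minimizer in a strip of width $O(1/c_1)$. If minimizers crossed that strip easily, the trap would reveal the record. Privacy therefore limits the flow of probability across each of $J$ consecutive strips.

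### C. Many Iterations

We can now state the main result.

**Theorem 3.** *Let $\Lambda\ge1$, $B\ge6T$, $\delta\le1/(30PB)$, and*

$$
d\ge C\Lambda^2T^3\ln(2PT),\qquad c_1R\ge CT^{3/2}\ln(2PT).
$$

*Take the loss $\mathcal L_\theta$ with $\theta=R/(34T^{3/2})$. For every dynamically $(\alpha,\delta)$-private dual scheme of radius $\Lambda R$ with $T$ iterations, there is a dataset $D$ with the following property. When all nodes hold $D$, with probability at least $2/5$,*

$$
\mathcal E_D(f^{\rm out})\ge c\,\min\Big\{\frac{c_1R^2}{\alpha BT^2},\ \frac{R}{T^{3/2}}\Big\}. \tag{2}
$$

**Proof:** See Appendix C.

At high privacy, the same bound holds in the sampling model of [1].

**Corollary 3.1.** *Suppose also that $\delta=0$ and $\alpha\le1/(21P^2T^4c_1\theta)$. Then there is a distribution $\mathbb P$ such that, when all records are drawn independently from $\mathbb P$, bound (2) holds for $\mathcal E_{\mathbb P}(f^{\rm out})$ with probability at least $1/3$.*

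**Proof:** See Appendix C.

## IV. Performance Analysis

Both algorithms below run at a single node with dataset $D$.

### A. Dual Variable Perturbation

**Algorithm 1** (Accelerated DVP). Set $\sigma=6d/\alpha$, $\lambda=4c_1/\alpha+\sigma T^{3/2}/(2R)$ and $f_0=v_0=0$. For $t=1,\dots,T$:

1. Put $\tau_t=2/(t+1)$ and $y_t=(1-\tau_t)f_{t-1}+\tau_tv_{t-1}$.
2. Draw $b_t$ with density proportional to $e^{-\alpha\|b\|/4}$.
3. Broadcast $f_t=\arg\min_{\|f\|\le R}\ F_D(f)+b_t^\top f+\frac\lambda2\|f-y_t\|^2$.
4. Put $v_t=f_{t-1}+(f_t-f_{t-1})/\tau_t$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 is a dynamically $\alpha$-private dual scheme of radius $R$, and*

$$
\mathbb E\,\mathcal E_D(f_T)\le\frac{8c_1R^2}{\alpha BT^2}+\frac{12Rd}{\alpha B\sqrt T}.
$$

**Proof:** See Appendix D.

Suppose that the conditions of Theorem 3 hold, that $c_1R\ge dT^{3/2}$, and that $\alpha B\ge c_1R/\sqrt T$. Then Theorems 3 and 4 match. The optimal expected excess risk of dual schemes, in the worst case over losses and common datasets, is $\Theta(c_1R^2/(\alpha BT^2))$.

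### B. Primal Variable Perturbation

**Algorithm 2** (PVP with increasing penalty). Set $\sigma=3d/\alpha$, $V_0=0$ and $\lambda_t=2^{2^{t-1}+3t+2}\sigma/R$. For $t=1,\dots,T$:

1. Compute $f_t=\arg\min_{\|f\|\le R}\ F_D(f)+\frac{\lambda_t}2\|f-V_{t-1}\|^2$.
2. Draw $b_t$ with density proportional to $\exp(-2^{-t-1}\alpha\|b\|)$.
3. Broadcast the projection $V_t$ of $f_t+b_t/\lambda_t$ onto the ball of radius $R$.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 is dynamically $\alpha$-private, its entire transcript is $\alpha$-private, and*

$$
\mathbb E\,\mathcal E_D(V_T)\le\frac{99Rd}{\alpha B}+R\,2^{-2^{T-1}}.
$$

**Proof:** See Appendix E.

For independent records, the standard Rademacher bound turns Theorems 4 and 5 into bounds on $\mathbb E\,\mathcal E_{\mathbb P}$, at an extra cost of $2R/\sqrt B$. Thus PVP achieves (1) in expectation without the middle term, after $O(\log\log(R/\gamma))$ iterations.

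## V. A Separating Example

Let $T$ be large, and take $P=\Lambda=\alpha=\theta=1$ with

$$
R=34T^{3/2},\qquad d=\lceil CT^3\ln(2T)\rceil,\qquad c_1=200T^4,\qquad B=6T^5 .
$$

The dataset built in Appendix C then has no null records and is linearly separable. A classifier of norm at most $R$ has zero loss on it.

By (7) below, every private dual scheme of radius $R$ has average loss at least $2/3$ on one such dataset, with probability at least $2/5$, after $T=(B/6)^{1/5}$ iterations. By Theorem 5, Algorithm 2 has expected average loss $O(T^{-1/2}\ln T)$ on all of them after $1+\lceil\log_2\log_2B\rceil$ iterations. The dual scheme may spend privacy $\alpha$ in every iteration, while Algorithm 2 spends $\alpha$ in total.

## VI. Conclusion

The curvature cost of DVP comes from broadcasting an exact minimizer. No convex perturbation removes it, and $T$ iterations reduce it by a factor of order $T^2$ and no more. Perturbing the minimizer instead avoids the cost after very few iterations.

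Our lower bounds concern schemes that minimize the given loss, as in [1]. They do not cover schemes that substitute a smoother surrogate. Theorem 3 also uses bounded iterates and a loss with exactly linear pieces. Extending it to unbounded iterates or to the logistic loss remains open.

## Appendix A: Proof of Theorem 1

Put $\varrho=R/6$. We write classifiers as $f=\varrho g$ and regard $G$ as a function of $g$. Let $K=[-1,1]^2$.

**Step 1: Accuracy forces $G$ to be flat.** For $\omega\in\{\pm1\}^2$, let $\mathbb P_\omega$ give mass $4\gamma$ to each of $\omega_1e_1/\varrho$ and $\omega_2e_2/\varrho$, and the remaining mass to the null record. The point $g=4\omega$ has $\|f\|\le R$, and $\mathcal L(1)-2\mathcal L(4)>1/4$. Hence excess loss at most $\gamma$ forces $\omega_1g_1>1$ and $\omega_2g_2>1$.

Run the update on a sample from each of the four distributions, using the same $G$. The samples contain $32\gamma B$ non-null records in expectation. Let $M=\lfloor320\gamma B\rfloor$. By Markov's inequality and a union bound, with probability at least $1/2$ there are at most $M$ non-null records and all four outputs $g^\omega$ are accurate. Accurate outputs are distinct, so $M\ge1$.

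On this event the convex hull of the $g^\omega$ contains $K$, so $G$ is finite on $K$. Comparing each minimizer with $0$ gives $G(g^\omega)\le G(0)+M$. Convexity, together with $G(g)\ge2G(0)-G(-g)$, then gives

$$
|G(g)-G(0)|\le M\quad\text{for all }g\in K. \tag{3}
$$

Thus (3), an event concerning $G$ alone, has probability at least $1/2$.

**Step 2: A moving minimizer.** Let $N=15000M$ and $k=\min\{\lfloor1/\alpha\rfloor,M\}$. Since $\gamma\le c$, we have $4N+2k\le B$. For each integer $|i|\le N/5$, let $D_i$ consist of $N\pm N/5$ copies of $\pm e_1/\varrho$, $N\pm i$ copies of $\pm e_2/\varrho$, and null records.

Since $\mathcal L(s)=\ln(2\cosh(s/2))-s/2$, the function $F_{D_i}$ equals $Q_i$ up to a constant, where

$$
Q_t(g)=2N\ln\cosh(g_1/2)+2N\ln\cosh(g_2/2)-\tfrac N5g_1-tg_2 .
$$

For real $|t|\le N/5$, the function $Q_t$ is $N/3$-strongly convex on $K$. Its minimizer is $(a,a_t)$, where $a=\ln(3/2)$ and $a_t$ runs from $-a$ to $a$.

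Assume (3). On the circle of radius $1/20$ about $(a,a_t)$, the function $Q_t$ exceeds its minimum by at least $N/2400>2M$. So the minimizer $g(t)$ of $G+Q_t$ lies inside that circle. It depends continuously on $t$. Hence for every $|\kappa|\le1/2$ there is a $t_\kappa$ such that $g^\circ=g(t_\kappa)$ lies on the line $g_2=\kappa g_1$.

**Step 3: A trap.** Form $D_{i,\kappa}$ from $D_i$ by replacing $2k$ null records with $k$ copies of each of $\pm(e_2-\kappa e_1)/2$. This adds to the objective the function

$$
\phi(g)=2k\ln\cosh\big(\varrho(g_2-\kappa g_1)/4\big)\ge0,
$$

which vanishes at $g^\circ$.

Suppose that $|i-t_\kappa|\le\sqrt{kN}$. At a point $g\in K$ at distance $r$ from $g^\circ$, the new objective exceeds its value at $g^\circ$ by at least

$$
Nr^2/6-\sqrt{kN}\,r+\phi(g).
$$

This is positive at $r=1/20$, because $N>14400k$. So the new minimizer $g'$ lies within $1/20$ of $g^\circ$, and in particular $g'_1\ge0.3$. The same expression shows that $\phi(g')\le3k/2$. Since $\ln\cosh s\ge|s|-\ln2$, we get $|g_2'-\kappa g_1'|\le6/\varrho$. Therefore $g'$ belongs to

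$$
W_\kappa=\{g:\ g_1>0,\ |g_2/g_1-\kappa|\le20/\varrho\}.
$$

Whenever (3) holds, this conclusion applies to at least $\sqrt{kN}/2$ admissible integers $i$. Group privacy for $2k\le2/\alpha$ records gives

$$
\tfrac14\sqrt{kN}\le\sum_i\Pr[\hat f(D_{i,\kappa})\in\varrho W_\kappa]\le e^2\sum_i\Pr[\hat f(D_i)\in\varrho W_\kappa].
$$

Integrate over $\kappa\in[-1/2,1/2]$. A fixed point lies in $W_\kappa$ for a set of $\kappa$ of measure at most $40/\varrho$, so $\sqrt{kN}/4\le40e^2N/\varrho$. Thus $M=\Omega(k\varrho^2)$. For $R\ge C$ this excludes $k=M$. Hence $k=\lfloor1/\alpha\rfloor$, and $\gamma B=\Omega(R^2/\alpha)$. ∎

## Appendix B: Proof of Theorem 2

Use the same $G$ for all datasets. Put $Y_i=u^\top\hat f(D^{(i)})$, $a_j=1+j/J$ and $S_i(j)=\Pr[Y_i>a_j]$.

Fix $0\le i<N$ and $1\le j\le J$, and let $a$ be the midpoint of $I=(a_{j-1},a_j]$. Since $a/c_1\le1/(2J)$, the function $y\mapsto\mathcal L_1(y/a)$ has slope $-1/a$ for $y\le a_{j-1}$ and vanishes for $y\ge a_j$.

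Let $D^*$ be $D^{(i)}$ with the next null record replaced by $u/a$. Put $Y^*=u^\top\hat f(D^*)$ and $\Psi=F_{D^{(i)}}+G$. We claim that

$$
Y_i\le a_j\ \text{ and }\ Y_{i+1}>a_{j-1}\quad\Longrightarrow\quad Y^*\in I. \tag{4}
$$

Suppose first that $Y^*>a_j$. Then the added loss vanishes near $\hat f(D^*)$. That point is a local, hence global, minimizer of $\Psi$, so $Y_i=Y^*>a_j$.

Suppose next that $Y^*\le a_{j-1}$. By first-order optimality, $\hat f(D^*)$ minimizes $\Psi(f)-u^\top f/a$. Likewise, $\hat f(D^{(i+1)})$ minimizes $\Psi(f)-s\,u^\top f$ for some $s\le1/8<1/a$. Adding the two minimality inequalities gives $(1/a-s)(Y^*-Y_{i+1})\ge0$, so $Y_{i+1}\le a_{j-1}$. This proves (4).

The datasets $D^*$ and $D^{(i+1)}$ differ in one record. By (4) and privacy,

$$
S_{i+1}(j-1)-S_i(j)\le\Pr[Y^*\in I]\le e^\alpha\big(S_{i+1}(j-1)-S_{i+1}(j)\big)+\delta .
$$

Rearranging gives

$$
S_{i+1}(j)\le e^{-\alpha}\big(S_i(j)+\delta\big)+(1-e^{-\alpha})S_{i+1}(j-1). \tag{5}
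$$

We now show by induction on $i+j$ that

$$
S_i(j)\le S_0(0)+e^{i\alpha}(4/5)^j+i\delta .
$$

This is immediate when $i=0$ or $j=0$. By (5), the inductive step needs only $e^{-2\alpha}+\frac54(1-e^{-\alpha})\le1$. That inequality is equivalent to $e^{-\alpha}\ge1/4$, which holds because $\alpha\le1$. Taking $(i,j)=(N,J)$ completes the proof. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 3.1

**Proof (Theorem 3).** Divide classifiers and losses by $\theta$. The reference radius becomes $34T^{3/2}$, and the scheme has radius $\bar R=34\Lambda T^{3/2}$. The loss $\mathcal L$ becomes $\mathcal L_1$ with curvature $1/w$, where $w=1/(c_1\theta)$. With $h(s)=(1-s)_+$, convexity gives $0\le\mathcal L-h\le w/2$. For large $C$, the hypotheses imply

$$
1/w\ge50\ln(60PT)>200,\qquad d\ge4\bar R^2\ln(180PT^2).
$$

**Step 1: The datasets.** Let $n=3T$. Let $m$ be the largest even integer not exceeding $\min\{1/(100w\alpha),\,B/n\}$. This minimum is at least $2$, so $m$ is at least half of it.

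Draw a uniformly random orthonormal family $u_1,\dots,u_n$. Put $u_{n+1}=0$ and $z_j=(u_j-u_{j+1})/8$. For $1\le t\le n$, let $D_t$ consist of $m$ copies of each of

$$
z_1,\ \dots,\ z_{t-1},\ u_t/8,
$$

padded with null records. The hard dataset is $D=D_n$.

The vector $f^0=9\sum_j(n+1-j)u_j$ has norm at most $9\sqrt{14}\,T^{3/2}\le34T^{3/2}$. It satisfies $z_j^\top f^0=9/8$ for all $j$, so it has zero loss on every non-null record.

**Step 2: An ideal execution.** In the ideal execution, all nodes use $D_t$ in iteration $t$. Its history through iteration $t$ depends on the family only through $u_1,\dots,u_t$. Given these vectors and this history, each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

A uniform unit vector in $\mathbb R^k$ has inner product greater than $s>0$ with a fixed unit vector with probability at most $e^{-ks^2/2}$ [15]. So if $\|f\|\le\bar R$ and $f$ is conditionally independent of $u_j$, then

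$$
\Pr[\,|u_j^\top f|>1\,]\le\beta:=2e^{-d/(4\bar R^2)}.
$$

Call an ideal broadcast $f$ of iteration $t$ *good* if $u_t^\top f<4$ and $|u_j^\top f|\le1$ for all $j>t$. The second condition fails with probability at most $(n-t)\beta$.

**Step 3: The first condition.** Fix a node and an iteration $t\le T$. Condition on $u_1,\dots,u_{t-1}$ and the preceding history. This fixes a private dual update $\hat f$.

For $t\ge2$, let $E$ consist of $m$ copies of each of $z_1,\dots,z_{t-2}$, together with $3m/2$ copies of $u_{t-1}/12$ and null records. Obtain $E'$ by replacing $2m$ null records with $u_t/8$. There is room for this, because $(t+3/2)m\le nm\le B$. For $t=1$, let $E$ be all null and let $E'=D_1$.

The dataset $E$ does not involve $u_t$. Apply Theorem 2 for each value of $u_t$, and then average over $u_t$. Since $J=\lfloor1/(4w)\rfloor\ge1/(5w)$ and $2m\alpha\le1/(50w)$, we obtain

$$
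\Pr[u_t^\top\hat f(E')>2]\le\beta+e^{-1/(50w)}+2m\delta. \tag{6}
$$

We claim that, for the same $G$, the inequality $u_t^\top\hat f(E')\le2$ implies $u_t^\top\hat f(D_t)<4$. This is trivial for $t=1$. For $t\ge2$, write $x=u_{t-1}^\top f$ and $y=u_t^\top f$. Up to a constant, $F_{D_t}-F_{E'}=m\chi$, where

$$
\chi(f)=\mathcal L\Big(\frac{x-y}8\Big)-\frac32\,\mathcal L\Big(\frac x{12}\Big)-\mathcal L\Big(\frac y8\Big).
$$

The function $h$ is nonincreasing, and $h((x-4)/8)=\frac32h(x/12)$. Therefore

$$
\chi\ge-\tfrac12-\tfrac34w\quad\text{if }y=4,\qquad\qquad \chi\le-\tfrac34+\tfrac12w\quad\text{if }y\le2 .
$$

The first bound exceeds the second. Also, $\hat f(E')$ minimizes $F_{E'}+G$. It follows that $F_{D_t}+G$ is strictly larger at every point of the hyperplane $y=4$ than at $\hat f(E')$.

If the minimizer of $F_{D_t}+G$ had $y\ge4$, the segment joining it to $\hat f(E')$ would meet this hyperplane. By convexity, the value at the meeting point would be at most the value at $\hat f(E')$. This contradiction proves the claim.

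By (6) and a union bound, some ideal broadcast fails to be good with probability at most

$$
PT\big(n\beta+e^{-1/(50w)}+2m\delta\big)\le\tfrac1{30}+\tfrac1{30}+\tfrac1{30}=\tfrac1{10}.
$$

**Step 4: The real execution.** Let $f$ be a good broadcast of iteration $t$. Each of $z_t,\dots,z_n$ and $u_t/8$ has inner product at most $5/8<1-w$ with $f$. Near $f$, each such record $z$ therefore has loss $1-z^\top f$.

Since $\sum_{j\ge t}z_j=u_t/8$ and $\mathcal L(0)=1$, the functions $F_{D_t}$ and $F_D$ coincide near $f$. Hence $f$ also minimizes $F_D+G$. Couple the real and ideal executions by using the same perturbations while their histories agree. By induction on $t$, they agree throughout with probability at least $9/10$.

**Step 5: The risk.** Since $\mathcal L(s)\ge\max\{0,1-s\}$, every $f$ satisfies

$$
F_D(f)-F_D(f^0)\ge m\sum_{j>T}(1-z_j^\top f)=m\big(2T-u_{T+1}^\top f/8\big).
$$

In the ideal execution, symmetry gives $u_{T+1}^\top f^{\rm out}\le0$ with probability at least $1/2$. So in the real execution, with probability at least $2/5$,

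$$
\mathcal E_D(f^{\rm out})\ge\frac{2Tm}B\ge\min\Big\{\frac T{100w\alpha B},\ \frac13\Big\}. \tag{7}
$$

Some fixed orthonormal family attains this probability. Multiplying by $\theta$ to undo the scaling, and substituting $1/w=c_1\theta$, gives (2). ∎

**Proof (Corollary 3.1).** Let $\mathbb P$ be the empirical distribution of this $D$, so that $\mathcal E_{\mathbb P}=\mathcal E_D$. Let $m_{pj}$ count the copies of $z_j$ sampled by node $p$. Dual updates ignore the order of the records. After reordering, the sample of node $p$ differs from $D$ in at most $r_p=\sum_j|m_{pj}-m|$ records, and $\mathbb Er_p\le3T\sqrt m$.

By group privacy, replacing $D$ with that sample changes the conditional law of one broadcast by at most $\alpha r_p$ in total variation. The law of the whole history therefore changes by at most

$$
3PT^2\alpha\sqrt m\le0.3\,PT^2\sqrt{\alpha/w}\le1/15 .
$$

The claim follows because $2/5-1/15=1/3$. ∎

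## Appendix D: Proof of Theorem 4

**Privacy.** We use the following result of the change-of-variables argument in [2] and in the proof of [1, Thm. 1]. Let $G_0$ be twice continuously differentiable and $\lambda$-strongly convex, and let $b$ have density proportional to $e^{-\zeta\|b\|}$. Then the minimizer of $F_D(f)+G_0(f)+b^\top f$ is private at level $2\zeta+2\ln(1+c_1/\lambda)$. In Algorithm 1 this level is at most $\alpha$.

To impose the ball constraint, add $k(\|f\|^2-R^2)_+^3$ to $G_0$ and let $k\to\infty$. For each $D$ and $b$, the minimizers converge to the constrained minimizer. A pointwise limit of $\alpha$-private mechanisms driven by the same noise is $\alpha$-private [3].

**Accuracy.** Let $f^0$ minimize $F_D$ on the ball, and put $g=(1-\tau_t)f_{t-1}+\tau_tf^0$. Then

$$
g-y_t=\tau_t(f^0-v_{t-1}),\qquad g-f_t=\tau_t(f^0-v_t),\qquad f_t-y_t=\tau_t(v_t-v_{t-1}).
$$

Strong convexity of the objective in iteration $t$ gives

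$$
F_D(f_t)\le F_D(g)+\tau_tb_t^\top(f^0-v_t)+\frac{\lambda\tau_t^2}2\Big(\|f^0-v_{t-1}\|^2-\|f^0-v_t\|^2-\|v_t-v_{t-1}\|^2\Big).
$$

The term $b_t^\top(f^0-v_{t-1})$ has mean zero. Moreover,

$$
\tau_tb_t^\top(v_{t-1}-v_t)-\frac{\lambda\tau_t^2}2\|v_t-v_{t-1}\|^2\le\frac{\|b_t\|^2}{2\lambda},
$$

and $\mathbb E\|b_t\|^2=16d(d+1)/\alpha^2\le\sigma^2$. Put $\Delta_t=\mathbb EF_D(f_t)-F_D(f^0)\ge0$ and $r_t=\mathbb E\|f^0-v_t\|^2$. By convexity of $F_D$,

$$
\Delta_t\le(1-\tau_t)\Delta_{t-1}+\frac{\lambda\tau_t^2}2(r_{t-1}-r_t)+\frac{\sigma^2}{2\lambda}.
$$

Divide by $\tau_t^2$ and sum, using $\tau_1=1$ and $(1-\tau_t)/\tau_t^2\le1/\tau_{t-1}^2$. This yields

$$
\Delta_T\le\frac{2\lambda R^2}{T^2}+\frac{T\sigma^2}{2\lambda}\le\frac{8c_1R^2}{\alpha T^2}+\frac{2\sigma R}{\sqrt T}.
$$

Dividing by $B$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

Changing one record adds a $2$-Lipschitz function to a $\lambda_t$-strongly convex objective, so it moves $f_t$ by at most $2/\lambda_t$. Iteration $t$ is therefore $2^{-t}\alpha$-private. These levels sum to less than $\alpha$.

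Let $f^0$ minimize $F_D$ on the ball. Projection gives $\|V_t-f_t\|\le\|b_t\|/\lambda_t$, and $\mathbb E\|b_t\|^2\le4^t\sigma^2$. Comparing $f_1$ with $f^0$, and $f_{t+1}$ with $f_t$, we obtain

$$
F_D(f_1)-F_D(f^0)\le\frac{\lambda_1R^2}2=32\sigma R,
$$

$$
\mathbb E\big[F_D(f_{t+1})-F_D(f_t)\big]\le\frac{\lambda_{t+1}4^t\sigma^2}{2\lambda_t^2}=2^{-t}\sigma R .
$$

Finally, $F_D$ is $B$-Lipschitz, so

$$
\mathbb E\big[F_D(V_T)-F_D(f_T)\big]\le B\,2^T\sigma/\lambda_T\le BR\,2^{-2^{T-1}}.
$$

Summing these inequalities and dividing by $B$ proves the theorem. ∎
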